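\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\CH}{\dist_{\mathrm{CH}}}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\R}{\mathbb{R}}

\title{Exact Fully Dynamic Chamfer Distance in Low Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Chamfer distance $\CH(A,B)=\sum_{a\in A}\min_{b\in B}\dist(a,b)$ between two sets of at most $n$ points can be approximated quickly while both sets undergo insertions and deletions. We show that in low dimensions it can be maintained \emph{exactly}. For the $\ell_1$ distance in any fixed dimension $d\ge2$, we give a deterministic algorithm with $\Ot(n^{1-1/d})$ worst-case update time. For the squared Euclidean distance in the plane, we give a deterministic algorithm with $\Ot(\sqrt n)$ amortized update time. The exponent $1/2$ in the plane (for both distances) and the exponent $2/3$ in three dimensions (for $\ell_1$) are optimal among combinatorial algorithms, assuming the combinatorial triangle and $4$-clique hypotheses, respectively.
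\end{abstract}

\section{Introduction}

For point clouds $A,B\subset\R^d$ with at most $n$ points each, the Chamfer distance from $A$ to $B$ is
\[
\CH(A,B)=\sum_{a\in A}\min_{b\in B}\dist(a,b).
\]
Common choices for $\dist$ are the $\ell_1$ distance, the Euclidean distance and, in loss functions for shape reconstruction, the squared Euclidean distance~\cite{FSG}.

Goranci, Jiang, Kiss, Szilagyi and Yang~\cite{GJKSY} asked whether this quantity can be maintained while points are inserted and deleted. They gave a randomized algorithm that returns a $(1+\epsilon)$-approximation from $\Ot(\epsilon^{-2})$ sampled nearest neighbor queries. This is fast when a few percent of error is acceptable. However, one update typically changes the value by a fraction of about $1/n$, and at that accuracy sampling is slower than recomputing from scratch. A local search that must decide whether moving one point has reduced the loss needs such accuracy. This leads to the question we study: \emph{how fast can the exact Chamfer distance be maintained?}

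The obstacle, identified in~\cite{GJKSY}, is that one update to $B$ can change the nearest neighbor of every point of $A$. The assignment therefore cannot be stored explicitly. We show that its exact cost can still be maintained in strongly sublinear time.

\begin{theorem}\label{thm:l1}
Fix $d\ge2$ and let $\dist$ be the $\ell_1$ distance. There is a deterministic algorithm that maintains $\CH(A,B)$ exactly under insertions and deletions in $A,B\subset\R^d$, with $\Ot(n^{1-1/d})$ worst-case update time and $\Ot(n)$ space.
\end{theorem}

\begin{theorem}\label{thm:l2}
Let $\dist$ be the squared Euclidean distance. There is a deterministic algorithm that maintains $\CH(A,B)$ exactly under insertions and deletions in $A,B\subset\R^2$, with $\Ot(\sqrt n)$ amortized update time and $\Ot(n^{3/2})$ space.
\end{theorem}

Since the algorithms are deterministic, the updates may depend on earlier answers, as they do during optimization. With the unsquared Euclidean distance the value is a sum of square roots. In the plane we maintain it to any precision at almost the same cost (Appendix~\ref{app:sqrt}).

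\begin{corollary}\label{cor:sqrt}
For $A,B\subset\{0,\dots,U\}^2$ and the Euclidean distance, a $(1+\epsilon)$-approximation of $\CH(A,B)$ can be maintained deterministically in $\sqrt n\cdot\polylog(n,U,1/\epsilon)$ amortized update time.
\end{corollary}

We complement these bounds by a reduction from clique detection (Appendix~\ref{app:lower}).

\begin{theorem}\label{thm:lower}
Let $k=\lfloor(d+3)/2\rfloor$ for the $\ell_1$ distance in a fixed dimension $d\ge2$, and let $k=2$ for the squared Euclidean distance in the plane. Suppose that $\CH(A,B)$ can be maintained exactly, for polynomially bounded integer coordinates, in amortized update time $O(n^{1-1/k-\delta})$, where $0<\delta\le1-1/k$. Then a $(k+1)$-clique in a graph with $V$ vertices can be detected in time $O(V^{k+1-\delta})$. The reduction is combinatorial.
\end{theorem}

The combinatorial clique hypothesis (see~\cite{JX}) says that no combinatorial algorithm achieves this. As usual, ``combinatorial'' is an informal term that excludes methods such as fast matrix multiplication, which our algorithms do not use. Under this hypothesis, and among such algorithms, our exponents are optimal in the plane and for $\ell_1$ in $\R^3$. For $\ell_1$ in general, the optimal exponent is then $1-\Theta(1/d)$.

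\paragraph{Limitations.}
We do not determine the exact exponent for $\ell_1$ when $d\ge4$, and we do not treat Euclidean distances for $d\ge3$. We claim no lower bound against algebraic algorithms, which have recently refuted other standard hypotheses~\cite{AV}. The logarithmic factors are large, and we report no experiments.

\subsection{Technical Contribution}

Our starting point is that the large changes in the assignment are confined to a few points of $B$. Give every point of $B$ capacity $n/s$, and let each point of $A$ greedily choose the nearest one that still has room. Only $O(s)$ points of $B$ fill up, and we call these \emph{hubs}. The true nearest neighbor of $a\in A$ is either its greedy choice or a hub, and an update changes only $O(n/s)$ greedy choices. It remains to account for the hubs.

For $\ell_1$, we partition space into $\Ot(s^{d-1})$ boxes, on each of which the distance to the hubs is determined by its values at the corners. Each box then costs $O(1)$ orthogonal range queries, and $s=n^{1/d}$ balances the two costs.

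The Euclidean case is harder. With $s=\sqrt n$ we can spend only polylogarithmic time per hub, although the Voronoi cell of a hub may have $\Theta(n)$ sides. We write the contribution of each cell as a sum over its boundary and cache the terms. Boundaries between two hubs are segments. They may cross many earlier boundaries, but they can be handled by tables that depend only on $A$. Boundaries between a hub and the other points are long convex chains. We show that they can be cut into few pieces which, as far as the points of $A$ can tell, do not cross earlier pieces. Such a piece splits a single group in an ordered list of groups, so we can afford to move the smaller part explicitly.

\subsection{Related Work}

Near-linear static approximation algorithms are given in~\cite{BIJSW,FI,FW}, and the dynamic problem was introduced in~\cite{GJKSY}. We know of no published sublinear update bound for the exact Chamfer distance.

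The closest work is Chan's, on the exact planar Euclidean Hausdorff distance, where the sum is replaced by a maximum. Up to factors $n^{\epsilon}$, he obtains amortized update time $n^{5/6}$, and $n^{3/4}$ when deletion times are known in advance~\cite{Chan03,Chan20}. His method appears to adapt to sums of squared distances, so $n^{5/6}$ is the fair baseline for Theorem~\ref{thm:l2}. We take from him the idea of setting aside a few points of $B$ and storing the distances to the others explicitly. He selects these points with a shallow cutting, where we use capacities.

Our partition into boxes uses the free cuts of Paterson and Yao~\cite{PY}. We also use the logarithmic method~\cite{BS}, the folklore rule of moving the smaller half, and the dyadic decomposition of time familiar from semi-online algorithms~\cite{DS}. Our reduction follows the pattern of Dallant and Iacono~\cite{DI} and Jin and Xu~\cite{JX}, who treat other dynamic geometric problems.

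\section{Preliminaries}

The sets $A$ and $B$ start empty, $n$ is a known bound on their sizes, and the value is reported after every update that leaves $B$ nonempty. Coordinates lie in $\{0,\dots,U\}$, and arithmetic on $O(\log(nU))$ bits takes constant time. The notation $\Ot$ hides factors $(\log n)^{O(1)}$, with constants depending on $d$. We call the points of $B$ \emph{sites} and write $\dist(a,X)=\min_{b\in X}\dist(a,b)$. A site that is deleted and inserted again counts as a new site.

\begin{lemma}[Known tools]\label{lem:tools}
The following can be done deterministically.
\begin{enumerate}
\item[(a)] For weighted points in fixed dimension, support updates and orthogonal range sum and minimum queries in $\Ot(1)$ worst-case time~\cite{WL}. One query per orthant gives exact $\ell_1$ nearest neighbors.
\item[(b)] For points in $\R^3$, support updates in $\Ot(1)$ amortized time and extreme point queries in $\Ot(1)$ time~\cite{Chan20}. This gives exact Euclidean nearest neighbors in a dynamic set $N\subset\R^2$. By parametric search~\cite{Mat93}, given $b\in\R^2$, we can also find in $\Ot(1)$ time the leftmost and rightmost points of the Voronoi cell of $b$ in $N\cup\{b\}$, and its intersection with a given line.
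\item[(c)] Maintain the convex hull of a planar set as a search tree in $\Ot(1)$ time per update~\cite{OvL}.
\item[(d)] Given $Z\subset\R^3$, find in linear time a constant-size sample that estimates the fraction of $Z$ in every intersection of two halfspaces to within $1/20$~\cite{Mat95}.
\end{enumerate}
\end{lemma}

\subsection{Anchors and Hubs}

Fix a parameter $s\le n$, let $\kappa=\lceil n/s\rceil$, and divide the updates into \emph{epochs} of length $s$. Add to $B$ a constant number of permanent \emph{dummy} sites that surround $[0,U]^d$ and are too far away to affect the answer.

Each site is \emph{open} or \emph{closed} and has a counter. At the start of an epoch all sites become open, with counter zero. A site inserted during the epoch is closed. Each $a\in A$ stores a site $m(a)$, its \emph{anchor}, which is chosen as follows.

\begin{algorithm}[H]
\caption{$\textsc{Assign}(a)$}
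\begin{algorithmic}[1]
\State $m(a)\gets$ a nearest open site to $a$, and increment its counter
\State if this counter equals $\kappa$ and $m(a)$ is not a dummy, close $m(a)$
\end{algorithmic}
\end{algorithm}

We call $\textsc{Assign}(a)$ when $a$ is inserted and when its anchor is deleted. In addition, we refresh all anchors by one of two schedules.
\begin{itemize}
\item \emph{Eager.} Reassign all of $A$ at the start of each epoch. The \emph{hubs} are the current sites that were closed in this epoch.
\item \emph{Gradual.} In every update, reassign the $\kappa$ points whose anchors were chosen longest ago. The \emph{hubs} are the current sites that were closed in this epoch or the previous one.
\end{itemize}
Let $S$ denote the set of hubs.

\begin{lemma}\label{lem:hubs}
Under either schedule, an update makes $O(\kappa)$ calls to \textsc{Assign}, not counting the eager refresh, and $O(s)$ sites are closed per epoch. Every site strictly closer to $a$ than $m(a)$ is a hub. In particular,
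\begin{equation}\label{eq:hubs}
\dist(a,B)=\min\{\dist(a,m(a)),\ \dist(a,S)\}.
\end{equation}
\end{lemma}

\begin{proof}
Since $s\kappa\ge n$, every anchor was chosen in the current epoch or, under the gradual schedule, in the previous one. So a site other than a dummy anchors at most $2\kappa$ points, which bounds the number of calls per update. An epoch has $O(s\kappa)$ calls in total. Hence $O(s)$ counters reach $\kappa$, and at most $s$ further sites are closed on insertion. Finally, a site strictly closer to $a$ than $m(a)$ was either closed when $m(a)$ was chosen or inserted later. In both cases it is a hub.
\end{proof}

\section{Dynamic Algorithm for the $\ell_1$ Distance}

In this section we prove Theorem~\ref{thm:l1}. We use the gradual schedule with $s=\lceil n^{1/d}\rceil$.

\subsection{Algorithm description}

\subsubsection{Handling an Update}

We keep the open sites and the hubs in two nearest neighbor structures. For $a\in A$, let $v_0(a)=\|a-m(a)\|_1$, and let $v_\sigma(a)=\langle\sigma,a\rangle$ for $\sigma\in\{\pm1\}^d$. We store $a$ in a range tree. Its coordinates there are those of $a$ together with all differences $v_\sigma(a)-v_{\sigma'}(a)$, for $\sigma,\sigma'\in\{0\}\cup\{\pm1\}^d$. Its weights are $1$ and all the values $v_\sigma(a)$. Each call to \textsc{Assign} updates one point of this tree.

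\subsubsection{Answering Queries}

Fix an order of the hubs. Let $V(b)\subset\R^d$ consist of the points whose nearest hub is $b$, with ties broken by this order. These sets are disjoint, and membership takes one nearest neighbor query. They have the following property:
\begin{equation}\label{eq:star}
\text{if $x\in V(b)$ and $y$ lies in the bounding box of $\{x,b\}$, then $y\in V(b)$.}
\end{equation}
Indeed, moving from $x$ to $y$ decreases the distance to $b$ by $\|x-y\|_1$, and decreases no other distance by more.

All boxes below are closed and have nonempty interior. Let $\pi_C(b)$ be the point of a box $C$ nearest to $b$. A hub $b$ is \emph{active} in $C$ if $V(b)$ meets $C$. By~\eqref{eq:star}, this holds exactly when $\pi_C(b)\in V(b)$. A pair $(b,i)$ is a \emph{wall} of $C$ if $b$ is active in $C$ and $b_i$ lies strictly inside the $i$-th side of $C$. The wall is \emph{complete} in $C$ if the slice $C\cap\{x_i=b_i\}$ is contained in $V(b)$. By~\eqref{eq:star}, it suffices to check the corners of the slice.

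On each axis, cut $[-1,U+1]$ at the coordinates of all hubs, and add further cuts until there are $2^L=O(s)$ intervals. The grid of level $j\in\{0,\dots,L\}$ merges runs of $2^{L-j}$ intervals on each axis. Each cell of level $j<L$ has $2^d$ children. We call $\textsc{Split}(Q_0,Q_0)$, where $Q_0=[-1,U+1]^d$. Every call receives a grid cell $Q$, a box $C\subseteq Q$, and the list of walls of $C$.

\begin{algorithm}[H]
\caption{$\textsc{Split}(Q,C)$}
\begin{algorithmic}[1]
\State if $C$ has no wall, output $C$ and return
\For{each child $Q'$ of $Q$ such that $C\cap Q'$ has nonempty interior}
\State cut $C\cap Q'$ by the hyperplane $x_i=b_i$ for each of its walls $(b,i)$ that is complete in $Q'$
\State call $\textsc{Split}(Q',C')$ for each resulting box $C'$
\EndFor
\end{algorithmic}
\end{algorithm}

Boxes at level $L$ have no walls, so the recursion ends. We make the output boxes half-open, so that they partition $A$, and add up their contributions by Claim~\ref{cl:box}. If $S$ is empty, we simply return $\sum_a v_0(a)$.

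\subsection{Correctness Analysis}

\begin{claim}\label{cl:box}
If $C$ has no wall, then $\sum_{a\in A\cap C}\dist(a,B)$ can be computed in $\Ot(1)$ time.
\end{claim}

\begin{proof}
For $x\in C$ we have $\dist(x,S)=\min_c\{\|x-c\|_1+\dist(c,S)\}$, where $c$ ranges over the corners of $C$. One direction is the triangle inequality. For the other, let $x\in V(b)$. Since $b$ is active and gives no wall, $c=\pi_C(b)$ is a corner, and $\|x-b\|_1=\|x-c\|_1+\|c-b\|_1$.

On $C$, the distance to each corner is $\langle\sigma,x\rangle$ plus a constant, for some $\sigma$. By~\eqref{eq:hubs}, therefore, $\dist(a,B)=\min_\sigma(v_\sigma(a)+c_\sigma)$ for $a\in A\cap C$. Here $c_0=0$, and the other constants come from $2^d$ nearest neighbor queries. The points for which a given $\sigma$ is the first minimizer form an orthogonal range in our range tree. One query returns their number and their total $v_\sigma$.
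\end{proof}

\subsection{Running time}

\begin{claim}\label{cl:locate}
In every call $\textsc{Split}(Q,C)$, if $b$ is active in $C$ then $\pi_Q(b)\in C$.
\end{claim}

\begin{proof}
By induction, each facet of $C$ lies on the boundary of $Q$ or in the slice of a wall that is complete in $Q$. Take $x\in V(b)\cap C$. By~\eqref{eq:star}, the segment from $x$ to $\pi_Q(b)$ lies in $V(b)\cap Q$. If it leaves $C$, it does so through the slice of a complete wall $(b',i)$, and $\pi_Q(b)$ lies strictly beyond this slice. The exit point belongs to both $V(b)$ and $V(b')$, so $b'=b$. But then the $i$-th coordinate of $\pi_Q(b)$ is $b_i$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:split}
The procedure \textsc{Split} takes $\Ot(s^{d-1})$ time in total.
\end{lemma}

\begin{proof}
Complete walls of different hubs along different axes would intersect, which is impossible. So the cuts made in $C\cap Q'$ are all parallel, or they all belong to one hub. A call with $w\ge1$ walls thus makes $O(w)$ recursive calls. Their walls are walls of $C$, and by Claim~\ref{cl:locate} we can distribute them by locating each $\pi_{Q'}(b)$ with binary search. The call takes $\Ot(w)$ time, so it remains to count walls.

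Fix a level $j\ge1$ and a pair $(b,i)$, and put $g=2^j$. Suppose that $(b,i)$ is a wall of $C$ in a call $\textsc{Split}(Q,C)$ at this level. Then it is a wall of $Q$. It is not complete in $Q$, since otherwise we would have cut along it. Hence the slice of $Q$ contains both the point $\pi_Q(b)\in V(b)$ and a point outside $V(b)$. Call such a cell $Q$ \emph{mixed}.

All mixed cells lie in one layer of $g^{d-1}$ cells. In this layer, $O(g^{d-2})$ cells meet a hyperplane $x_{i'}=b_{i'}$ with $i'\ne i$. The others form $O(g^{d-2})$ diagonal sequences, in which each step moves one cell away from $b$ in all $d-1$ coordinates. If a slice contains a point outside $V(b)$, then by~\eqref{eq:star} all later slices in its sequence miss $V(b)$. So each sequence has at most one mixed cell, and there are $O(g^{d-2})$ mixed cells.

The boxes in the calls with a given $Q$ have disjoint interiors, so at most $2^d$ of them contain $\pi_Q(b)$. By Claim~\ref{cl:locate}, the total number of walls is $O(s)+\sum_{j=1}^{L}O(s\cdot2^{j(d-2)})=\Ot(s^{d-1})$.
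\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:l1}]
The anchors cost $\Ot(\kappa)$ per update. Starting an epoch costs $\Ot(s)$, because we reopen $O(s)$ sites and reset the counters lazily by time stamps. By Claim~\ref{cl:box} and Lemma~\ref{lem:split}, computing the value costs $\Ot(s^{d-1})$. The total is $\Ot(n/s+s^{d-1})=\Ot(n^{1-1/d})$, and all structures have size $\Ot(n)$.
\end{proof}

\section{Dynamic Algorithm for the Squared Euclidean Distance}\label{sec:l2}

In this section we prove Theorem~\ref{thm:l2}. We use the eager schedule with $s=\lceil\sqrt n\rceil$, and aim for $\Ot(n)$ time per epoch.

We freeze $A$ during each epoch. After every update we correct the answer for the at most $s$ points inserted into or deleted from $A$ since the epoch began, using one nearest neighbor query for each. We also assume that all points ever inserted, and the dummies, are in general position. Symbolic perturbation~\cite{EM} removes this assumption. The algorithm branches only on signs of bounded-degree polynomials in $O(1)$ points, and a nearest neighbor after an infinitesimal perturbation is also a nearest neighbor before it.

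Let $f_b(p)=\|p-b\|_2^2-\|p\|_2^2$, which is affine in $p$, and let $f_X=\min_{b\in X}f_b$. It suffices to maintain $\sum_{a\in A}f_B(a)$. Let $N=B\setminus S$ be the set of open sites. During an epoch $N$ only shrinks, and it loses $O(s)$ sites. Put $h(a)=f_{m(a)}(a)$. By Lemma~\ref{lem:hubs},
\begin{equation}\label{eq:sandwich}
f_B(a)\le h(a)\le f_N(a).
\end{equation}
A point of $A$ is \emph{hidden} if its anchor is a hub, and \emph{exposed} otherwise. The anchor of an exposed point is its nearest site in $N$. The points anchored at a hub form its \emph{class}, which does not change within the epoch until the hub is deleted.

For a hub $b$, let $K_b=\{f_b\le f_B\}$ be its Voronoi cell, and let $D_b=\{f_b\le f_N\}\supseteq K_b$. Both are convex polygons, bounded because of the dummies. We have
\begin{equation}\label{eq:two}
\sum_{a\in A}f_B(a)=\sum_{b\in S}\ \sum_{a\in A\cap K_b}f_b(a)\ +\sum_{a\in A\setminus\bigcup_{b\in S}K_b}h(a).
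\end{equation}

Give each $a\in A$ the weight $(a,1)\in\R^3$. The first sum in~\eqref{eq:two} is determined by the total weight in each $K_b$. Define the \emph{flux} of an $x$-monotone curve as the total weight of the points vertically below it. The weight in $K_b$ is the flux of its upper boundary minus the flux of its lower boundary. We describe only upper boundaries. A reflected copy of the structure gives the weight above a lower boundary, which we subtract from the weight of its vertical strip.

The upper boundary of $K_b$ consists of \emph{edges}, which are segments shared with the cell of another hub, and \emph{arcs}, which are maximal chains shared with cells of open sites. We call $b$ their \emph{owner}. An arc is part of the upper boundary of $D_b$, and we represent it only by its owner and its $x$-range. There are $O(s)$ edges and arcs, and we find them in $\Ot(s)$ time. To do so, we compute the Voronoi diagram of $S$ and intersect each side of the cell of $b$ with $D_b$, by Lemma~\ref{lem:tools}(b). The leftmost and rightmost points of $K_b$ are endpoints of these segments or extreme points of $D_b$.

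\subsection{Algorithm description}

Let $T$ be a balanced binary tree on $A$, sorted by $x$-coordinate. A node $\nu$ has a point set $A_\nu$, whose $x$-coordinates span a closed interval $I_\nu$. A \emph{piece over $\nu$} is the part over $I_\nu$ of an edge or arc whose $x$-range contains $I_\nu$. The flux of an edge or arc is the sum of the fluxes of $O(\log n)$ pieces.

\subsubsection{Handling an Update}

Besides the anchors, we maintain four structures.

\paragraph{Slabs.}
By the logarithmic method~\cite{BS}, we keep $A$ as a signed sum of $O(\log n)$ static sets of total size $O(n)$. A deletion inserts a copy of negative weight, and everything is rebuilt after every $n$ updates. Changes are applied between epochs. Vertical lines through its points cut each static set into slabs of at most $s$ points. For each slab we build a balanced tree on its $x$-order. At every node of this tree we store the arrangement of the lines dual to its points, and label each face by the weight below the corresponding primal lines. This takes $\Ot(s)$ time and space per point, hence $\Ot(s)$ amortized time per update. It gives in $\Ot(1)$ time the flux of any segment that meets no slab boundary.

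A \emph{cut value} is the $x$-coordinate of a slab boundary, or of the leftmost or rightmost point of a class. An epoch has $O(s)$ cut values.

\paragraph{Batches.}
The \emph{state} of a point consists of its anchor and of whether it is hidden. There are $O(n)$ state changes per epoch. We partition $A$ into $O(\log n)$ batches by the time of the last change. The epoch starts with a single batch $A$, and a point leaves its batch when its state changes. After the $t$-th update, let $2^i$ be the largest power of two dividing $t$. We create a batch from all points whose state changed during the last $2^i$ updates, and discard the other batches created during those updates. The new batch has lifetime $2^i$, and the first batch has lifetime $s$. Writing $\ell_Y$ for the lifetime of a batch $Y$, the batches of an epoch satisfy
\begin{equation}\label{eq:batches}
\textstyle\sum_Y|Y|=\Ot(n)\qquad\text{and}\qquad\sum_Y\ell_Y=\Ot(s),
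\end{equation}
where sizes are measured at creation.

Let $N_Y$ be the set $N$ at the creation of $Y$. The sites of $N_Y$ that have since been deleted are the \emph{ghosts} $G_Y$. Thus $N\subseteq N_Y\subseteq B\cup G_Y$ and $|G_Y|\le\ell_Y$. A point $p$ on an arc of $b$ is \emph{new} for $Y$ if some ghost is strictly closer to $p$ than $b$ is. Otherwise $p$ is \emph{old}, and then $f_b(p)=f_{N_Y}(p)$. After each update we compute, in $\Ot(s)$ time, the arcs of the Voronoi diagram of $B\cup G_Y$ with $S\cup G_Y$ in the role of the hubs. Those owned by sites of $S$ are exactly the old parts of the true arcs. In particular, there are $O(s)$ old parts.

\paragraph{Lists.}
For each batch $Y$ and each node $\nu$ with $Y\cap A_\nu\neq\emptyset$ we keep three lists. The \emph{hidden list} holds the hidden points of $Y\cap A_\nu$. The \emph{old list} and the \emph{new list} each hold all its exposed points. Pieces of arcs over $\nu$ can be inserted into a list, where they are sorted by the height of their left endpoints and remain until the batch is discarded. The points of the list are divided into \emph{groups}, one for each gap between consecutive pieces (including the two outer gaps). A balanced tree stores the weights of the groups. Inserting a piece splits one group and returns the weight below the piece (Lemma~\ref{lem:list}). A point that leaves $Y$ is deleted from its groups.

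\paragraph{Cache.}
We store every flux computed during the epoch. For a piece of the edge between $b$ and $b'$, the key is $(b,b',\nu)$, and the entry stays valid. For a piece of an arc of $b$, the key is $(b,\nu)$. Just before a site $c$ leaves $N$, we find for every hub $b$ the side that $c$ contributes to the upper boundary of $D_b$, if any. Using an interval tree, we erase the entries $(b,\nu)$ for which $I_\nu$ meets the $x$-range of this side. For all other entries, the upper boundary of $D_b$ over $I_\nu$ is unchanged.

\subsubsection{Answering Queries}

Let $\gamma$ be a piece over $\nu$ of an arc of $b$. We say that $\gamma$ is \emph{tame} for a batch $Y$ if one of the following holds.
\begin{itemize}
\item[(O)] All points of $\gamma$ are old for $Y$. Moreover, $\gamma$ avoids the bisector of $b$ and $b'$ whenever $b'\neq b$ owns one of the (at most two) pieces that would be next to $\gamma$ in the old list of $(Y,\nu)$.
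\item[(N)] All points of $\gamma$ are new for $Y$, and its two endpoints have the same nearest ghost.
\end{itemize}
Both conditions can be tested in $\Ot(1)$ time, from the old parts and Lemma~\ref{lem:tools}(b). We compute the first sum in~\eqref{eq:two} by $O(s\log n)$ calls to the following procedure, whose results are all cached.

\begin{algorithm}[H]
\caption{$\textsc{Flux}(\gamma)$ for a piece $\gamma$ over $\nu$}
\begin{algorithmic}[1]
\State if the flux is cached, return it
\State if $\nu$ is a leaf, compare its point with $\gamma$ and return the flux
\If{$I_\nu$ contains no cut value}
\State if $\gamma$ is part of an edge, return the flux given by the slabs
\If{$\gamma$ is tame for every batch that meets $A_\nu$}
\State for each such batch, insert $\gamma$ into its hidden list at $\nu$,
\Statex \hspace{4.5em} and also into its old list in case (O) or its new list in case (N)
\State return the sum of the weights reported by these lists
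\EndIf
\EndIf
\State return the sum of \textsc{Flux} on the parts of $\gamma$ over the children of $\nu$ \Comment{an \emph{expansion}}
\end{algorithmic}
\end{algorithm}

We compute the second sum in~\eqref{eq:two} separately for each batch $Y$. Let $Y_0$ be the set of points of $Y$ that were exposed at its creation, each weighted by the value of $h$ at that time. This set never changes. Let $R_Y$ be the union of the cells of $S\cup G_Y$ in the diagram of $B\cup G_Y$. The contribution of $Y$ is the weight of $Y_0\setminus R_Y$ (Claim~\ref{cl:second}). Edges between two cells of $R_Y$ cancel, so we need only the fluxes, with respect to $Y_0$, of the $O(s)$ arcs of this diagram. We obtain them from a private copy of \textsc{Flux}. It has its own cache, no cut values, and a single old list at each node, holding $Y_0\cap A_\nu$. Every arc of an owner $u$ in this diagram is old and lies on the upper boundary of the fixed set $\{f_u\le f_{N_Y}\}$. So the private cache is never erased.

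\subsection{Correctness Analysis}

Call a list \emph{monotone} if the following holds for any two pieces $\gamma,\gamma'$ inserted into it: if the left endpoint of $\gamma$ is not higher than that of $\gamma'$, then every current point of the list that is below $\gamma$ is also below $\gamma'$. Here a piece keeps the shape it had when it was inserted. The \emph{chord} of a piece is the segment joining its endpoints.

\begin{lemma}\label{lem:monotone}
All lists are monotone.
\end{lemma}

\begin{proof}
\emph{Hidden lists.} Let $a$ be a point of the list, let $c$ be its anchor, and let $Z$ be the convex hull of the class of $c$. The site $c$ has been a hub ever since the batch was created. Throughout that time, $Z$ has been contained in the convex set $\{f_c<f_N\}$. All points of an arc satisfy $f_N=f_B\le f_c$, so every inserted piece avoids $Z$. Since $I_\nu$ contains no cut value, $Z$ extends over all of $I_\nu$. Hence $a$ is below a piece exactly when $Z$ passes below its left endpoint.

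\emph{Old lists.} We show by induction that any two pieces in the list are equal or disjoint. It suffices to compare an inserted piece with its two neighbors. Pieces with the same owner $b$ are equal, because both lie on the upper boundary of $\{f_b\le f_{N_Y}\}$. If pieces with owners $b\ne b'$ met at $p$, then $f_b(p)=f_{N_Y}(p)=f_{b'}(p)$, which (O) excludes.

\emph{New lists.} Let $W_c$ denote the cell of $c$ in the Voronoi diagram of $N_Y$. Let $\gamma$ be an inserted piece with owner $b$. Each of its points lies in the cell $W_c$ of some ghost $c$. By (N) and convexity, its chord lies in the interior of a single such cell.

We claim that no point $a$ of the list lies in the region between $\gamma$ and its chord. The anchor $m(a)$ is the nearest site to $a$ in $N_Y$, and it is not a ghost. So the segment from $a$ to $m(a)$ lies in the interior of $W_{m(a)}$ and avoids both $\gamma$ and the chord. If $a$ were in the region, then $m(a)$ would be too. But at the time of insertion the region was contained in $K_b$, which contains no site other than $b$. This proves the claim.

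We may therefore replace pieces by their chords. Chords in different cells are disjoint. Chords in the same cell have the same points below them, since the cell of a ghost contains no point of the list.
\end{proof}

\begin{lemma}\label{lem:list}
A monotone list that starts with $z$ points supports $q$ insertions of pieces and any deletions of points in total time $\Ot(z+q)$.
\end{lemma}

\begin{proof}
Let $\gamma$ be a piece with owner $b$. We locate its gap by its left endpoint. By monotonicity, all earlier groups are below $\gamma$ and all later groups are above it. It remains to split the group $Z$ of this gap. For $a\in Z$,
\begin{equation}\label{eq:above}
a\text{ is above }\gamma\iff a\text{ is above the chord of }\gamma\ \text{ and }\ f_b(a)>h(a).
\end{equation}
Indeed, a point above $\gamma$ is above the chord and outside $D_b$, so $f_b(a)>f_N(a)\ge h(a)$ by~\eqref{eq:sandwich}. A point between the chord and $\gamma$ lies in $K_b$, so $f_b(a)=f_B(a)\le h(a)$. For the private lists the same argument applies with $B\cup G_Y$ in place of $B$, because $h=f_{N_Y}$ on $Y_0$.

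The lifted points $(a,h(a))\in\R^3$ do not move while they are in the list, and~\eqref{eq:above} describes an intersection of two halfspaces. Each group keeps a sample from Lemma~\ref{lem:tools}(d), recomputed whenever the group has lost a twentieth of its points. The sample identifies a side of $\gamma$ containing at most $2|Z|/3$ points. We remove these points one at a time and build a new group from them. Each point moves $O(\log z)$ times, so it suffices to find one point on a given side, or report that there is none, in $\Ot(1)$ time.

By~\eqref{eq:above}, a point below $\gamma$ is found by two extreme point queries on the lifted points of $Z$. For the other side, note that the region below $\gamma$ is convex and closed downwards. So if some point of $Z$ is above $\gamma$, then so is a vertex of the upper convex hull of $Z$. The hull vertices above the chord are consecutive, and we find their range by binary search. Among them we look for one with $f_b(a)>h(a)$. For this purpose, the group keeps a balanced tree on its $x$-order, where each node holds the lifted hull vertices of its subtree in an extreme point structure. A group only loses points, so each point joins its hull at most once. By Lemma~\ref{lem:tools}(b,c), all structures of a group cost $\Ot(1)$ per point over its whole life.
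\end{proof}

\begin{claim}\label{cl:second}
For every batch $Y$, we have $Y\setminus\bigcup_{b\in S}K_b=Y_0\setminus R_Y$.
\end{claim}

\begin{proof}
Suppose that the nearest site of $a\in Y$ is open. By Lemma~\ref{lem:hubs} this site is $m(a)$. So $a$ is exposed, $a\in Y_0$, and $m(a)$ is nearest to $a$ in $N_Y$. It is therefore closer than all ghosts and hubs, and $a\notin R_Y$. Conversely, let $a\in Y_0\setminus R_Y$. Its nearest site in $B\cup G_Y\supseteq N_Y$ is open, so it is the anchor that $a$ had when $Y$ was created. This site was neither closed nor deleted. Hence $a$ is still in $Y$, and it lies in no $K_b$.
\end{proof}

By Lemmas~\ref{lem:monotone} and~\ref{lem:list} and the validity of the cache, \textsc{Flux} is correct. Together with Claim~\ref{cl:second}, this shows that we compute both sums in~\eqref{eq:two} exactly.

\subsection{Running time}

It remains to bound the number of expansions. We first show that, although the cells of the hubs may change completely in one update, a fixed line sees few distinct boundaries during a whole epoch.

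\begin{lemma}\label{lem:cross}
Fix a line $\lambda$. There are $O(s\log s)$ pairs $(b,p)$ such that, at some time in the epoch, $b$ is a hub and $\lambda$ crosses a side of $K_b$ transversally at an interior point $p$ of that side.
\end{lemma}

\begin{proof}
Build a balanced binary tree over the times in the epoch. For a node $J$, let $B_J$ be the set of sites present at all times in $J$. We collect a family of convex polygons. For the root $J$, take the cell in the diagram of $B_J$ of every site of $B_J$ that is ever a hub. For every other node $J$, with parent $J'$, take the cell in the diagram of $B_J$ of every site of $B_J\setminus B_{J'}$. Each such site is inserted or deleted during $J'$. So the family has $O(s\log s)$ polygons.

Consider a pair $(b,p)$ at time $t$, where the side separates $b$ from a site $v$. Let $J\ni t$ be the highest node with $b,v\in B_J$. The family contains the cell of $b$ or of $v$ in the diagram of $B_J$. All sites of $B_J$ are present at time $t$, so this cell has a side on the bisector of $b$ and $v$ with $p$ in its interior. A line crosses the boundary of a convex polygon transversally at most twice, and each such crossing determines $p$ and $\{b,v\}$.
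\end{proof}

\begin{lemma}\label{lem:expansions}
There are $\Ot(n)$ expansions per epoch.
\end{lemma}

\begin{proof}
Consider an expansion of a piece $\gamma$ over $\nu$ with owner $b$. It has one of four causes.

\emph{Case 1: $\gamma$ has both old and new points for some batch.} Then $\gamma$ contains an endpoint of one of the $O(s)$ old parts for that batch. Each endpoint lies over $O(\log n)$ nodes. This gives $\Ot(s)$ expansions per update.

In the other cases we choose a \emph{witness} $(b,p)$ with $p\in\gamma$, and count the distinct witnesses. The crossings in Cases 2 and 3 are of the kind counted in Lemma~\ref{lem:cross}, by general position.

\emph{Case 2: $I_\nu$ contains a cut value.} Let $p$ be the point of $\gamma$ over this value. Applying Lemma~\ref{lem:cross} to the $O(s)$ vertical lines gives $\Ot(s^2)$ witnesses.

\emph{Case 3: $\gamma$ is entirely new for a batch $Y$, and its endpoints have different nearest ghosts.} Then $\gamma$ crosses, at some point $p$, a side shared by the cells of two ghosts in the fixed diagram of $N_Y$. At most $\ell_Y$ sites ever become ghosts of $Y$. By planarity, their cells share at most $3\ell_Y$ sides. Applying Lemma~\ref{lem:cross} to the lines through these sides gives $\Ot(s\ell_Y)$ witnesses for $Y$.

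\emph{Case 4: $\gamma$ is entirely old for a batch $Y$, and meets the bisector of $b$ and $b'$, where $b'$ owns a piece in the old list.} Let $p$ be a point of intersection. If $b'$ were still a hub, $p$ would be an endpoint of the arc. This is impossible, because $I_\nu$ lies strictly inside the $x$-range of the arc. So $b'$ was deleted during the lifetime of $Y$, and there are $O(s\ell_Y)$ possible pairs $(b,b')$. At $p$ we have $f_b=f_{N_Y}=f_c$ for some open site $c\notin\{b,b'\}$. Hence $p$ is one of the two endpoints of the intersection of the bisector with the fixed convex set $\{f_b\le f_{N_Y}\}$. This gives $O(s\ell_Y)$ witnesses for $Y$.

By~\eqref{eq:batches} there are $\Ot(s^2)$ witnesses in total, and thus $\Ot(s^2)$ triples $(b,p,\nu)$ with $p$ over $I_\nu$. We charge each expansion in Cases 2--4 to its triple. A triple is charged at most once by a piece of an edge, since $p$ determines the other hub and the entry is never erased.

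Suppose that pieces of arcs charge the same triple on two successive occasions. In between, the entry $(b,\nu)$ was erased because of a side $e$ of $D_b$. If $p$ had been interior to $e$, then $f_b(p)<f_N(p)$ would hold for the rest of the epoch, and $p$ could not lie on an arc of $b$ again. So an endpoint of $e$ lies over $I_\nu$. There are only $O(s^2\log n)$ erasures with this property, since $O(s)$ sites leave $N$ and each contributes at most one side to each of $O(s)$ hubs. We transfer the repeated charge to the last erasure of $(b,\nu)$ before it. Each erasure receives at most one charge, because the entry is then cached again.

In the private copy of a batch $Y$, only Case 4 occurs, with $S\cup G_Y$ as the hubs, and nothing is erased. It therefore makes $\Ot(s\ell_Y)$ expansions. The total is $\Ot(s^2)=\Ot(n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:l2}]
In one epoch, the anchors and the tree $T$ cost $\Ot(n)$. The edges, arcs and old parts, and the corrections for changes to $A$, cost $\Ot(s)$ per update. By Lemma~\ref{lem:expansions} there are $\Ot(n)$ calls to \textsc{Flux}. Each takes $\Ot(1)$ time and inserts $O(\log n)$ pieces into lists. By~\eqref{eq:batches} and Lemma~\ref{lem:list}, the lists cost $\Ot(n)$. Erasing from the cache costs $\Ot(s^2)$ plus $\Ot(1)$ per entry. So an epoch of $s$ updates costs $\Ot(n)$. The slabs add $\Ot(s)$ amortized time per update and use $\Ot(ns)$ space, which dominates the other structures.
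\end{proof}

\appendix

\section{Lower Bounds}\label{app:lower}

We prove Theorem~\ref{thm:lower} through the following problem from~\cite{JX}. Preprocess a set $M\subseteq[r]^k$. Then, given $U_1,\dots,U_k\subseteq[r]$, decide whether $M$ meets $U_1\times\dots\times U_k$.

\begin{lemma}\label{lem:gadget}
In each setting of Theorem~\ref{thm:lower}, $M$ can be encoded by a fixed set $A$ of $|M|$ points, so that each query is answered from the exact Chamfer distances after $O(r)$ updates to $B$. We have $|B|=O(r)$, and all coordinates are integers bounded by a polynomial in $r$.
\end{lemma}

\begin{proof}
Call a tuple $(i_1,\dots,i_{k-1},l)\in M$ \emph{blocked} if $i_j\notin U_j$ for some $j<k$. It suffices to count the blocked tuples for each value of the last index $l$. The answer is yes exactly when, for some $l\in U_k$, this count is less than the number of all tuples with last index $l$. We define a site $b_{j,u}$ for each $j<k$ and $u\in[r]$, and put it in $B$ exactly when $u\notin U_j$. One further site $z$ is moved through $O(r)$ positions.

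\paragraph{The $\ell_1$ distance.}
Let $x$ range over a bounded region containing $A$. The function $|x_i-b_i|-x_i$ equals $2(b_i-x_i)_+$ up to an additive constant. It is constant if $b_i$ is far below the region, and equals $-2x_i$ up to a constant if $b_i$ is far above it. Moving a far coordinate outwards increases the constant by any desired amount. Consider, therefore, any finite family of functions
\[
\rho(x)=c-\sum_{i\in P}x_i+\sum_{i\in I}(\beta_i-x_i)_+,\qquad P\cap I=\emptyset,\quad I\ne[d].
\]
There is a constant $K$ such that each $\rho$ in the family is realized by a site $b$, in the sense that $\|x-b\|_1=\sum_ix_i+K+2\rho(x)$ on the region. We specify sites by their functions.

Let $\eta=1/(r+2)$. We arrange that, at the point encoding $(i_1,\dots,i_{k-1},l)$,
\begin{equation}\label{eq:gadget}
\rho_{j,u}=\eta l\ \text{ if }u=i_j,\qquad\rho_{j,u}\ge1\ \text{ otherwise}.
\end{equation}
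For $d=k=2$, encode $(i,l)$ by $(2i,\,-i-\eta l)$, and let $\rho_{1,u}=-u-x_2+(2u-x_1)_+$. Its value is $|i-u|+\eta l$. For $d=k=3$, encode $(i,i',l)$ by $(2i,\ 2ri'-\eta l,\ -2ri'-i)$, and let
\[
\rho_{1,u}=-u-x_2-x_3+(2u-x_1)_+,\qquad \rho_{2,u}=(2ru-x_2)_++(-2ru-r-x_3)_+.
\]
Their values are $|i-u|+\eta l$ and $(2r(u-i')+\eta l)_++(2r(i'-u)+i-r)_+$, which satisfy~\eqref{eq:gadget}. For each further index, append two coordinates and use the planar construction on them. For $k\ge3$ this uses $2k-3\le d$ coordinates, and any remaining coordinate of the points is zero.

Give $z$ the constant function $\eta\tau<1$, for $\tau=0,\dots,r+1$ in turn. By~\eqref{eq:gadget}, the Chamfer distance determines
\[
\Gamma(\tau)=\sum_{\text{blocked tuples}}\min\{\tau,l\}+\tau\cdot\#\{\text{unblocked tuples}\}.
\]
The number of blocked tuples with last index $l$ is $2\Gamma(l)-\Gamma(l-1)-\Gamma(l+1)$. Scaling by $r+2$ and translating makes all coordinates nonnegative integers.

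\paragraph{The squared Euclidean distance.}
Let $K=Cr^2$ for a large integer constant $C$, and let $H_l=2Kr+10l$. Put $b_{1,u}=(Ku,0)$ and $z=(0,H)$, where $H_0\le H\le H_r+3$. Encode $(i,l)$ by
\[
a=(Ki,y),\qquad y=\big\lfloor(H_l^2+K^2i^2)/(2H_l)\big\rfloor.
\]
Write $H=H_l+\Delta$, and let $\theta\in[0,1)$ be the amount lost in rounding. Then
\[
\|a-z\|_2^2-y^2=2\theta H_l+\Delta\,(2H_l-2y+\Delta).
\]
Since $Ki\le H_l/2$ and $|\Delta|=O(r)$, the last factor lies in $[H_l/2,2H_l]$. So the expression is positive for $\Delta\ge1$ and negative for $\Delta\le-4$. It is also $O(Kr^2)$, hence less than $K^2$ when $C$ is large. Thus $z$ is always closer to $a$ than any $b_{1,u}$ with $u\ne i$.

Fix $\tau\in\{0,\dots,r\}$ and let $H$ take the values $H_\tau+1$, $H_\tau+2$ and $H_\tau+3$. If $(i,l)$ is blocked and $l\le\tau$, then $a$ contributes the constant $y^2$. Otherwise it contributes $K^2i^2+(H-y)^2$. The second difference of the three Chamfer distances is twice the number of points of the second kind. This gives the number of blocked tuples with $l\le\tau$, for every $\tau$.
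\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Split the vertices into blocks of size at most $r=\lceil V^{1/k}\rceil$. For each $k$-tuple of blocks, let $M$ be the set of ordered $k$-cliques in their product. For each vertex $v$, ask the query in which $U_j$ is the set of neighbors of $v$ in the $j$-th block. The graph has a $(k+1)$-clique exactly when some answer is yes. By Lemma~\ref{lem:gadget}, each tuple of blocks needs $O(r^k+Vr)=O(Vr)$ updates with $n=O(r^k)$. The total time is
\[
O\big((V/r)^k\cdot Vr\cdot r^{k-1-k\delta}\big)=O(V^{k+1-\delta}).\qedhere
\]
\end{proof}

\section{The Unsquared Euclidean Distance}\label{app:sqrt}

\begin{proof}[Proof of Corollary~\ref{cor:sqrt}]
Squaring does not change nearest neighbors, so we use the structure of Section~\ref{sec:l2} with different weights. Its analysis applies to any fixed weights and to any pieces of edges and arcs. For the second sum in~\eqref{eq:two}, we weight $a\in Y_0$ by a dyadic approximation of $\|a-m(a)\|_2$ with relative error $\epsilon$. For the first sum, we weight $a$ by all monomials of degree $O(\log(1/\epsilon))$ in its coordinates.

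Around each hub $b$, draw the axis-parallel squares of half-width $\varrho=\frac12,1,2,4,\dots$, until they cover the domain. Points in the innermost square coincide with $b$ and contribute zero. Between the squares of half-widths $\varrho$ and $2\varrho$,
\[
\|a-b\|_2=3\varrho\sqrt{1-u},\qquad\text{where }u=1-\frac{\|a-b\|_2^2}{9\varrho^2}\in\Big[\frac19,\frac89\Big].
\]
Truncating the binomial series after $O(\log(1/\epsilon))$ terms gives a polynomial in $a$ with relative error at most $\epsilon$. It therefore suffices to know the total weight in the intersection of $K_b$ with each square.

The upper boundary of this intersection consists of at most two portions of the upper boundary of $K_b$ and one horizontal segment, and likewise for the lower boundary. We find these by Lemma~\ref{lem:tools}(b) and the diagram of $S$. The fluxes of the portions come from \textsc{Flux}, and those of the horizontal segments come from a range tree. This takes $\Ot(s\log U)$ calls per update, and Lemma~\ref{lem:expansions} is unchanged. All weights have $\polylog(n,U,1/\epsilon)$ bits and are added exactly, so subtracting fluxes introduces no error. Rescaling $\epsilon$ by a constant completes the proof.
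\end{proof}

\end{document}
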